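# HOW THE AUXILIARY SET LIMITS ALTERNATED INERTIA IN A PROJECTION METHOD FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Liu, Zhong and Zhang proposed a self-adaptive method with alternated inertia for the finite-dimensional split feasibility problem. Its second update projects onto an auxiliary set $X_k$, and they proved its convergence for negative inertia only. We determine which constant inertial parameters $\alpha$ make this update converge for all solvable problems, starting points and initial stepsizes. Let $\gamma\in(0,2)$ be the relaxation parameter and $\mu\in(0,1)$ the stepsize parameter. If the $X_k$ are arbitrary closed convex sets containing the solutions, the exact range is
$$-1\le\alpha\le\frac{2-\gamma}{1+\sqrt{(1-\gamma)^2+\gamma(2-\gamma)\mu^2}}.$$
We also find the exact range when $X_k$ is the whole space and when it is the current subgradient half-space. For fixed auxiliary sets, the exact range valid for all $\mu$ simultaneously is $[-1,1-\gamma/2]$. The upper endpoints are shown to be sharp by polyhedral problems in at most three variables on which the iterates cycle.

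**Keywords.** Alternated inertia; Auxiliary set; Periodic orbit; Projection and contraction method; Split feasibility problem.

## 1. Introduction

Let $A$ be a real $M\times N$ matrix, and let $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

Byrne [2] solved it by the CQ algorithm, and Yang [3] replaced $C$ and $Q$ in that algorithm by subgradient half-spaces $C_k$ and $Q_k$. Dong and Jiang [4] adapted the projection and contraction methods of He [5] to this setting. Their scheme computes a predictor in an auxiliary set and then applies one of two updates. Update I is a relaxed projection onto a half-space, while update II ends with a second projection onto the auxiliary set.

Alternated inertia, due to Mu and Peng [6], extrapolates at every other iteration. Iutzeler and Hendrickx [7] observed that it amounts to alternated relaxation, and we use this viewpoint. It has been applied to variational inequalities [8] and to the SFP [9, 10].

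Dong, Liu, Zhong and Zhang [11] added alternated inertia and a self-adaptive stepsize to the scheme of [4]. They proved convergence when the inertial parameters lie in a compact subset of $(-1,(2-\gamma)/\gamma)$ for update I, and of $(-1,0)$ for update II. They allow the auxiliary set $X_k$ to vary, and their experiments use $X_k=C_k$.

We ask how far these ranges can be enlarged. Fix $\gamma$, $\mu$ and a class of auxiliary sets. Call $\alpha$ *safe* if the method with constant inertia $\alpha$ converges to a solution for every solvable problem, all auxiliary sets in the class, all starting points and every initial stepsize. Put
$$\alpha_0=\frac{2-\gamma}{\gamma},\qquad \alpha_*=\frac{2-\gamma}{1+\sqrt{(1-\gamma)^2+\gamma(2-\gamma)\mu^2}}, \tag{1.2}$$
and, with $\bar\mu=\min\{\mu,1/\sqrt2\}$,
$$\alpha_C=\begin{cases}\alpha_*,&\text{if }\gamma(1-\mu^2)(2-\gamma\mu^2)\ge1,\\[4pt] \dfrac{1-\gamma^2\bar\mu^2(1-\bar\mu^2)}{1+\gamma^2\bar\mu^2(1-\bar\mu^2)},&\text{otherwise.}\end{cases} \tag{1.3}$$
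We prove that the safe values for update II form the interval $[-1,\bar\alpha]$, with $\bar\alpha$ as in Table 1.

TABLE 1. The largest safe inertial parameter for update II.

| Auxiliary sets | For a given $\mu$ | For all $\mu\in(0,1)$ |
|---|---|---|
| $X_k=\mathbb R^N$ | $\alpha_0$ | $(2-\gamma)/\gamma$ |
| $X_k=C_k$ | $\alpha_C$ | $(4-\gamma^2)/(4+\gamma^2)$ |
| arbitrary $X_k\supseteq\Gamma$ | $\alpha_*$ | $(2-\gamma)/2$ |
| arbitrary fixed $X$ meeting $\Gamma$ | not determined here | $(2-\gamma)/2$ |

Thus update II always tolerates some positive inertia. However, an auxiliary set can make it tolerate strictly less than update I, and the limit then depends on $\mu$. For example, $\gamma=1$ gives $\alpha_0=1$ and $\alpha_*=1/(1+\mu)$.

The sufficient bound $(2-\gamma)/2$ can be extracted from the standard estimate for update II (see [12] and [11, (3.32)]). The same constant arises when a relaxed cutter is composed with a projection [13]. The larger bounds $\alpha_*$ and $\alpha_C$ come from an additional inequality linking the two projections onto $X_k$. We prove sharpness by constructing cycles, a general strategy developed for first-order methods in [14]. We know of no earlier exact inertial range for update II.

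Section 2 collects notation and a scalar lemma. Section 3 states the main results and proves convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\gamma\in(0,2)$, $\mu\in(0,1)$ and $\Gamma\neq\emptyset$. We assume that $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$. For a closed convex set $K$, we have $p=P_Kx$ exactly when $p\in K$ and $x-p$ lies in the normal cone $N_K(p)$.

Given $w^k$, choose $\xi^k\in\partial c(w^k)$ and $\eta^k\in\partial q(Aw^k)$, and set
$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{p:q(Aw^k)+\langle\eta^k,p-Aw^k\rangle\le0\}.$$
These sets contain $C$ and $Q$, respectively. Define
$$F_k=(I-P_{C_k})+A^T(I-P_{Q_k})A,\qquad r_k(x)=\operatorname{dist}^2(x,C_k)+\operatorname{dist}^2(Ax,Q_k).$$
Since $I-P_K$ is firmly nonexpansive, $F_k$ is $(1+\|A\|^2)$-Lipschitz and
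$$\langle F_k(x),x-z\rangle\ge r_k(x)\qquad(x\in\mathbb R^N,\ z\in\Gamma). \tag{2.1}$$

**Lemma 2.1** ([15, Lemma 5.31]). *Let $a_k,b_k,\varepsilon_k\ge0$ satisfy $a_{k+1}\le(1+\varepsilon_k)a_k-b_k$ and $\sum\varepsilon_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

Put $t=\mu/\sqrt{1-\mu^2}$ and $\bar t=\min\{t,1\}$, so that $\bar t$ corresponds to $\bar\mu$. Define
$$E_t(U)=(1+t^2)U-t,\qquad J_t(U)=\frac{1+\gamma UE_t(U)}{1+\gamma^2U^2}.$$

**Lemma 2.2.** *The following assertions hold.*

(i) $\min_{U>0}J_t(U)=(1+\alpha_*)/2$.

(ii) $\min\{J_{\bar t}(U):E_{\bar t}(U)\ge0\}=(1+\alpha_C)/2$.

(iii) *We have $\alpha_*\le\alpha_C<\min\{1,\alpha_0\}$. As functions of $\mu$, both $\alpha_*$ and $\alpha_C$ are locally Lipschitz. Their infima are $(2-\gamma)/2$ and $(4-\gamma^2)/(4+\gamma^2)$, respectively.*

(iv) *If $U\ge0$, $1-\theta\le tU$ and $P:=\theta^2+U^2-\theta\ge0$, then*
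$$\frac{1+\gamma P}{1+\gamma^2U^2}\ge\frac{1+\alpha_C}2.$$

*Proof.* By (1.2), $\alpha_*<\min\{1,\alpha_0\}$, and $\alpha_*$ decreases to $(2-\gamma)/2$ as $\mu\uparrow1$. It is the smaller root of
$$\gamma(1-\mu^2)a^2-2a+2-\gamma=0. \tag{2.2}$$
Put $U_*=(1-\alpha_*)/(\gamma t)$. Comparing coefficients and using (2.2), we get
$$J_t(U)=\frac{1+\alpha_*}2+\frac{1-\alpha_*}2\cdot\frac{(1-U/U_*)^2}{1+\gamma^2U^2}.$$
Hence $J_t$ decreases on $[0,U_*]$ and increases on $[U_*,\infty)$. This proves (i).

The zero of $E_t$ is $\mu\sqrt{1-\mu^2}$. At this point, $J_t'\le0$ if and only if $\gamma(1-\mu^2)(2-\gamma\mu^2)\ge1$. This condition fails when $\mu^2\ge1/2$, since its left side is then at most $\gamma(1-\gamma/4)<1$. Applying these observations to $\bar\mu$ gives (ii). They also show that the two formulas in (1.3) agree where the condition is an equality. So $\alpha_C$ is continuous and piecewise smooth in $\mu$, and hence locally Lipschitz.

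By (i) and (ii), $\alpha_*(\mu)\le\alpha_*(\bar\mu)\le\alpha_C$. In the second case of (1.3), clearly $\alpha_C<1$, and
$$1+\gamma^2\bar\mu^2(1-\bar\mu^2)>2\gamma(1-\bar\mu^2)\ge\gamma$$
gives $\alpha_C<\alpha_0$. Next, the function
$$\psi(U)=\frac{1+\gamma(U^2-1/4)}{1+\gamma^2U^2}$$
increases on $[0,\infty)$, and $UE_{\bar t}(U)\ge U^2-1/4$. Considering $U\le1/2$ and $U\ge1/2$ separately, we see that the minimum in (ii) is at least $4/(4+\gamma^2)$. Equality holds for $\mu\ge1/\sqrt2$. This proves (iii).

For (iv), put $U_0=\bar t/(1+\bar t^{\,2})$ and $U_1=1/(2\bar t)\ge U_0$. If $U\le U_0$, the ratio is at least $J_{\bar t}(U_0)$, because $P\ge0$. If $U\ge U_1$, it is at least $\psi(U_1)=J_{\bar t}(U_1)$, because $P\ge U^2-1/4$. Otherwise $\bar t=t<1$ and $1-\theta\le tU<1/2$, so
$$P=U^2-\theta(1-\theta)\ge U^2-tU(1-tU)=UE_t(U).$$
In each case, (ii) completes the proof. □

## 3. Main Results

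We first recall the method of [11].

**Algorithm 1.** Choose $\lambda_1>0$, $x^0,x^1\in\mathbb R^N$ and closed convex sets $X_k$. For $k\ge1$, perform the following steps.

**Step 1.** Put $w^k=x^k$ for even $k$, and $w^k=x^k+\alpha_k(x^k-x^{k-1})$ for odd $k$. Compute
$$y^k=P_{X_k}(w^k-\lambda_kF_k(w^k)),\qquad \lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu\|w^k-y^k\|}{\|F_k(w^k)-F_k(y^k)\|}\Big\},$$
with $\lambda_{k+1}=\lambda_k$ if the denominator vanishes.

**Step 2.** Put
$$d^k=w^k-y^k-\lambda_k(F_k(w^k)-F_k(y^k)),\qquad\rho_k=\frac{\langle w^k-y^k,d^k\rangle+\lambda_kr_k(y^k)}{\|d^k\|^2}.$$
Use the same one of the following updates at every iteration:
$$\text{(I)}\quad x^{k+1}=w^k-\gamma\rho_kd^k,\qquad\qquad\text{(II)}\quad x^{k+1}=P_{X_k}(w^k-\gamma\rho_k\lambda_kF_k(y^k)).$$

**Remark 3.1.** We set $\rho_k=0$ if $d^k=0$. We omit the stopping test $y^k=w^k$ of [11], which is never met in our counterexamples.

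**Assumption 3.1.** There is a closed convex set $\widehat X$ such that $\emptyset\ne\Gamma\cap\widehat X\subseteq X_k\subseteq\widehat X$ for all $k$.

This assumption covers all four rows of Table 1.

**Remark 3.2.** It is stated in [11, Remark 3.1(ii)] that one solution common to all $X_k$ suffices for convergence. The familiar example of rotating lines shows that more is needed. Take $c\equiv q\equiv-1$ on $\mathbb R^2=\mathbb C$ and $w^1\ne0$. Let $X_k$ be the line $\mathbb Rw^k$ rotated through $\theta_k=1/(k+1)$. Update II gives
$$w^{k+1}=(1+i\tau_ke^{i\theta_k}\sin\theta_k)w^k,$$
where $\tau_k=1$ for odd $k$ and $\tau_k=1+\alpha_{k+1}$ for even $k$. For bounded $\alpha_k\ge-1$, the moduli have a positive limit, while the arguments increase without bound by steps tending to zero. So the iterates do not converge.

The next two lemmas concern one iteration, so we drop the index $k$. Let $x$ be the result of update II, and write
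$$e=w-y,\quad g=\lambda F(y),\quad\phi=\lambda r(y),\quad u=\rho d,\quad s=w-x.$$
The two projections give
$$n:=e-\lambda F(w)=d-g\in N_X(y),\qquad m:=s-\gamma\rho g\in N_X(x). \tag{3.1}$$
By (2.1) and (3.1), every $z\in\Gamma\cap X$ satisfies
$$\langle d,y-z\rangle\ge\langle g,y-z\rangle\ge\phi. \tag{3.2}$$
In particular, $e=0$ implies $d=u=s=0$ and $\phi=0$.

**Lemma 3.1.** *Suppose that $\|e-d\|\le\mu\|e\|$ and $z\in\Gamma\cap X$. Then*
$$\|u\|^2\ge\langle u,e\rangle\ge\sqrt{1-\mu^2}\,\|u\|\|e\|,\qquad\phi\le\|u\|\|d\|, \tag{3.3}$$
$$\langle u,w-z\rangle\ge\|u\|^2, \tag{3.4}$$
$$\langle s,w-z\rangle\ge B:=\|s\|^2+\gamma\|u\|^2-\gamma\langle u,s\rangle, \tag{3.5}$$
$$\langle s-\gamma u,e-s\rangle\ge0. \tag{3.6}$$
*Moreover, $u\ne0$ whenever $e\ne0$.*

*Proof.* We may assume that $e\ne0$. Then $d\ne0$ and
$$2\langle d,e\rangle\ge\|d\|^2+(1-\mu^2)\|e\|^2\ge2\sqrt{1-\mu^2}\,\|d\|\|e\|.$$
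Thus $\rho>0$ and $u\neq0$. The identities $\|u\|^2=\langle u,e\rangle+\rho\phi$ and $\|u\|\|d\|=\langle d,e\rangle+\phi$ give (3.3). The first identity and (3.2) give (3.4).

Since $x-y=e-s$, relations (3.1) and (3.2) yield
$$\langle s,x-z\rangle\ge\gamma\rho\langle g,x-z\rangle\ge\gamma\rho\big(\phi+\langle d,x-y\rangle\big)=\gamma\|u\|^2-\gamma\langle u,s\rangle.$$
This is (3.5). Finally, $s-\gamma u=m-\gamma\rho n$ and $\langle m,x-y\rangle\ge0\ge\langle n,x-y\rangle$, which proves (3.6). □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1,*
$$2\langle s,w-z\rangle\ge(1+\alpha_*)\|s\|^2.$$
*If $X=C_k$, the same holds with $\alpha_C$ in place of $\alpha_*$.*

*Proof.* Assume that $s\ne0$. By (3.5), it suffices to bound $B/\|s\|^2$ from below. In doing so, we may rescale $s,u,e$ by a common positive factor. Note that
$$B=(1-\gamma/4)\|s\|^2+\gamma\|u-s/2\|^2. \tag{3.7}$$
If $\gamma\langle u,s\rangle\ge\|s\|^2$, then $\|u-s/2\|\ge(1/\gamma-1/2)\|s\|$. Hence $2B\ge(1+\alpha_0)\|s\|^2$, and Lemma 2.2(iii) gives both claims. In the remaining case, (3.6) gives
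$$\langle s-\gamma u,e\rangle\ge\langle s-\gamma u,s\rangle>0. \tag{3.8}$$

Put $\tilde e=(\|u\|^2/\langle u,e\rangle)\,e$. By (3.3), the scalar factor is at least one, and $\tilde e=u+f$ with $f\perp u$ and $\|f\|\le t\|u\|$. For any unit vector $\nu$, we have $\langle f,\nu\rangle\le\|f\|\operatorname{dist}(\nu,\mathbb Ru)$. Therefore
$$\langle\tilde e,\nu\rangle\le\langle u,\nu\rangle+t\,\|u-\langle u,\nu\rangle\nu\|. \tag{3.9}$$

*Arbitrary $X$.* Normalize $\|s\|=1$. Inequality (3.8) remains true with $\tilde e$ in place of $e$, and it then reads $B\le\langle s,\tilde e\rangle$. Put $p=\langle u,s\rangle$. By (3.9) with $\nu=s$ and the Cauchy–Schwarz inequality,
$$B-\tfrac12\le(p-\tfrac12)+t\|u-ps\|\le\frac{\|u-s/2\|}{\sqrt{1-\mu^2}}.$$
The number $a=2B-1$ is positive by (3.7). Substituting the last estimate into (3.7) gives
$$a\ge1-\frac\gamma2+\frac\gamma2(1-\mu^2)a^2.$$
Thus $a$ lies between the roots of (2.2), so $a\ge\alpha_*$.

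*The case $X=C_k$.* By (3.8), the vector $s-\gamma u=m-\gamma\rho n$ is nonzero. So $C_k$ is a proper half-space, and $\nu=(s-\gamma u)/\|s-\gamma u\|$ is perpendicular to its boundary. Let a prime denote the component orthogonal to $\nu$.

By (3.1), $e'=\lambda F(w)'$ and $u'=\rho\lambda F(y)'$. Both are nonnegative multiples of $(A^T\eta^k)'$, so $\langle e',u'\rangle\ge0$. By (3.8), we can normalize $\langle s,\nu\rangle=1$, and then $\langle e,\nu\rangle\ge1$.

Put $\theta=\langle u,\nu\rangle$, $U=\|u'\|$ and $P=\|u\|^2-\theta$. Since $s'=\gamma u'$,
$$\|s\|^2=1+\gamma^2U^2,\qquad B=1+\gamma P.$$
Inequality (3.9) gives $1\le\theta+tU$. Also $P\ge0$: this is clear if $\theta\le0$, and otherwise $\|u\|^2\ge\langle u,e\rangle\ge\theta\langle e,\nu\rangle\ge\theta$. Lemma 2.2(iv) now applies. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\alpha_k\in[-1,\bar\alpha]$ for all $k$, where one of the following applies:*

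(i) *$\bar\alpha=\alpha_0$, and either update I is used, or update II is used with $X_k=\mathbb R^N$;*

(ii) *$\bar\alpha=\alpha_C$, and update II is used with $X_k=C_k$;*

(iii) *$\bar\alpha=\alpha_*$, and update II is used.*

*Then the sequence $\{x^k\}$ of Algorithm 1 converges to a point of $\Gamma$.*

*Proof.* The stepsizes are nonincreasing and at least $\min\{\lambda_1,\mu/(1+\|A\|^2)\}$. Put $\mu_k=\mu\lambda_k/\lambda_{k+1}\ge\mu$. Then
$$\|e^k-d^k\|\le\mu_k\|e^k\|,\qquad\sum_k(\mu_k-\mu)<\infty.$$
We consider only $k$ so large that $\mu_k\le(1+\mu)/2$, and apply the lemmas with $\mu_k$ in place of $\mu$.

Let $z\in\Gamma\cap\widehat X$ and $s^k=w^k-x^{k+1}$. The two updates coincide when $X_k=\mathbb R^N$, so $s^k=\gamma u^k$ throughout case (i). Using (3.4) in that case, and (3.5) and Lemma 3.2 in the others, we obtain
$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\gamma(2-\gamma)\|u^k\|^2, \tag{3.10}$$
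$$2\langle s^k,w^k-z\rangle\ge(1+\bar\alpha(\mu_k))\|s^k\|^2. \tag{3.11}$$
In particular, $\|s^k\|\le2\|w^k-z\|$.

For odd $k$, we have $w^{k+1}=x^{k+1}$. For even $k$, we have $w^{k+1}=w^k-(1+\alpha_{k+1})s^k$, and (3.11) gives
$$\begin{aligned}\|w^{k+1}-z\|^2&\le\|w^k-z\|^2+(1+\alpha_{k+1})(\alpha_{k+1}-\bar\alpha(\mu_k))\|s^k\|^2\\&\le(1+\varepsilon_k)\|w^k-z\|^2,\end{aligned}$$
where $\varepsilon_k=4(1+\bar\alpha(\mu))|\bar\alpha(\mu)-\bar\alpha(\mu_k)|$. These numbers are summable by Lemma 2.2(iii). Lemma 2.1 shows that $\|w^k-z\|$ converges and that $u^k\to0$ along odd $k$.

By (3.3), $e^k\to0$ and $r_k(y^k)\to0$ along odd $k$. Hence $r_k(w^k)\to0$ along odd $k$. The subgradients are bounded because $\{w^k\}$ is bounded, and
$$c(w^k)\le\|\xi^k\|\operatorname{dist}(w^k,C_k),\qquad q(Aw^k)\le\|\eta^k\|\operatorname{dist}(Aw^k,Q_k).$$
So any cluster point $\hat x$ of $\{w^{2j+1}\}$ lies in $\Gamma$. It also lies in $\widehat X$, since $y^k\in\widehat X$. Taking $z=\hat x$ gives $w^k\to\hat x$, and then (3.10) gives $x^k\to\hat x$. □

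**Theorem 3.2.** *The following assertions hold.*

(i) *For update II and given $\gamma,\mu$, the set of safe parameters is $[-1,\alpha_0]$ for $X_k=\mathbb R^N$, $[-1,\alpha_C]$ for $X_k=C_k$, and $[-1,\alpha_*]$ for the class of all $X_k\supseteq\Gamma$.*

(ii) *For update II and the class of fixed sets meeting $\Gamma$, a number $\alpha$ is safe for every $\mu\in(0,1)$ if and only if $-1\le\alpha\le1-\gamma/2$.*

(iii) *For update I and the class described by Assumption 3.1, the set of safe parameters is $[-1,\alpha_0]$.*

Sufficiency follows from Theorem 3.1 and Lemma 2.2(iii). Necessity is proved in the next section.

## 4. Counterexamples

From now on, $\alpha_k\equiv\alpha$ and $\tau=1+\alpha$. We first show how to extend one unfavourable step to a periodic run.

A *model step* consists of numbers $\lambda,\kappa>0$, closed half-spaces $H_C,H_Q$, a closed convex set $X$ and a point $w\notin H_C\cup H_Q$. We compute $y,e,d,\rho$ and $x=w-s$ by the formulas of update II, using
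$$F=(I-P_{H_C})+\kappa(I-P_{H_Q}),\qquad r=\operatorname{dist}^2(\cdot,H_C)+\kappa\operatorname{dist}^2(\cdot,H_Q).$$
We require $\|e-d\|\le\mu\|e\|$, so that the stepsize does not change.

**Lemma 4.1.** *Given a model step and $\tau>0$, put $v=w-\tau s$ and $Z=X\cap H_C\cap H_Q$. Assume one of the following.*

(a) *The vector $s$ has positive inner product with the outer normals of $H_C$ and $H_Q$. For every small $\omega>0$, some $z\in Z$ satisfies $2\langle s,w-z\rangle=(\tau-\omega)\|s\|^2$.*

(b) *A reflection $R$ in a hyperplane through some $z\in Z$ satisfies $RX=X$, $P_Xv=Rw$ and*
$$\langle v-Rw,Rw-w\rangle>0,\qquad\operatorname{dist}(Rw,H)<\operatorname{dist}(w,H)\quad(H=H_C,H_Q). \tag{4.1}$$

*Then there are an SFP with piecewise affine $c,q$ and a unique solution, and sets $X_k\supseteq\Gamma$, for which update II with $\lambda_1=\lambda$ has a nonconstant run satisfying $x^{k+4}=x^k$.*

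*In case* (b), *$X_k=X$ for all $k$. In case* (a), *one can take all $X_k=C_k$ if $X=H_C$, and all $X_k=\mathbb R^N$ if $X=\mathbb R^N$.*

*Proof.* We arrange that $w^k$ cycles through $w,v,Rw,Rv$.

*Step 1: geometry.* Let $c_0,q_0$ be the affine functions that equal $1$ at $w$ and vanish on the boundaries of $H_C,H_Q$, respectively. In case (a), let $R$ be the reflection in the hyperplane through $z$ perpendicular to $s$. Then $Rw=w-(\tau-\omega)s$ and $Rv=w+\omega s$, so (4.1) holds in this case too.

Put $\nu=v-Rw$ and $L(p)=\langle\nu,p-v\rangle/\|\nu\|^2$. Let $D=1/\gamma$ in case (a), and $D=1$ in case (b). We claim that
$$L(z)\le-D,\qquad(D-1)q_0(Rv)<D. \tag{4.2}$$
In case (b), this follows from $P_Xv=Rw$. In case (a), $L(z)=-(\tau+\omega)/(2\omega)$, and $q_0(Rv)\to1$ as $\omega\to0$. So (4.2) holds for a small $\omega$, which we fix.

By (4.1), $v$ and $Rw$ lie on the same side of the reflecting hyperplane. Hence $Rv-v$ is a positive multiple of $w-Rw$. For $f=c_0$ and $f=q_0$, it follows that
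$$L(w)<L(Rw)=-1,\quad L(Rv)<L(v)=0,\quad f(Rw)<1,\quad f(v)<f(Rv). \tag{4.3}$$

*Step 2: the problem.* For small $\varepsilon>0$, set $c_1=K(L+\varepsilon^2)$ and $q_1=K'(L+D)$. Here $K,K'>0$ are chosen so that
$$K\varepsilon^2>c_0(Rv),\qquad K'D>q_0(Rv),\qquad K'(D-1)<1,$$
which is possible by (4.2). Put $c_{j+2}=c_j\circ R$ and $q_{j+2}=q_j\circ R$ for $j=0,1$.

All eight functions are nonpositive at $z$. By (4.3), both $\max_jc_j$ and $\max_jq_j$ are positive at $w,v,Rw,Rv$, where they are attained only by $j=0,1,2,3$, respectively. Define
$$c=\max\{c_0,c_1,c_2,c_3,\varepsilon'\|\cdot-z\|_\infty\},$$
with $\varepsilon'>0$ so small that the last term is inactive at these four points.

Put $\kappa_0=\kappa_2=\kappa$ and $\kappa_1=\kappa_3=\varepsilon/\lambda$. Let $A$ have the four rows $\sqrt{\kappa_j}\,\nabla q_j^T/\|\nabla q_j\|$, and define
$$q(p_0,\dots,p_3)=\max_j\big(\|\nabla q_j\|\,p_j/\sqrt{\kappa_j}+q_j(0)\big).$$
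Then $q\circ A=\max_jq_j$ and $\Gamma=\{z\}$. When $w^k$ is the point with index $j$, the subgradients are unique and $C_k=\{c_j\le0\}$. Moreover, $F_k$ and $r_k$ have the model form, with half-spaces $\{c_j\le0\}$, $\{q_j\le0\}$ and weight $\kappa_j$.

*Step 3: the run.* With auxiliary set $X$, the step from $w$ is the model step, and extrapolation leads to $v$. There,
$$\lambda F(v)=\beta\nu,\qquad\beta=\lambda\varepsilon^2+\varepsilon D.$$

In case (a), use the auxiliary set $C_k$ or $\mathbb R^N$ at $v$. For small $\varepsilon$, we have $\varepsilon^2<\beta<D$. So the predictor is $v-\beta\nu\in C_k$, and this step has
$$e=\beta\nu,\quad d=g=\varepsilon(D-\beta)\nu,\quad\phi=\varepsilon(D-\beta)^2\|\nu\|^2,\quad u=D\nu.$$
The next iterate is $v-\gamma D\nu=Rw\in C_k$. Also $\|e-d\|/\|e\|=O(\varepsilon)$.

In case (b), use $X$ at $v$. For $\beta<1$, the predictor is $P_X(Rw+(1-\beta)\nu)=Rw$, where the current $F$ vanishes. The next iterate is $P_Xv=Rw$, and $\|e-d\|/\|e\|=\beta$.

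In both cases, a sufficiently small $\varepsilon$ leaves the stepsize unchanged. With reflected auxiliary sets, the next two steps are the reflections of these two. Starting from $x^0=w$ and $x^1=x$, the iterates therefore repeat $w,x,Rw,Rx$, and $Rw\ne w$. □

**Example 4.1** ($X_k=\mathbb R$, $\alpha>\alpha_0$). Take $X=\mathbb R$, $H_C=H_Q=(-\infty,0]$, $\kappa=1$, $\lambda=\mu/2$ and $w=1$. Then $e=\mu$, $d=\mu(1-\mu)$, $u=1$ and $s=\gamma$. Since $\gamma\tau>2$, the point $z=1-\gamma(\tau-\omega)/2$ lies in $Z$ for small $\omega$. Lemma 4.1(a) gives a cycle. It is also a cycle for update I, since the updates coincide.

**Example 4.2** (planar cycles above $\alpha_*$ and $\alpha_C$). We treat two cases together.

* **Case A:** $\alpha>\alpha_*$. Let $T=t$.
* **Case B:** $\alpha>\alpha_C$. Let $T=\bar t$.

By Lemma 2.2, we can choose $U>0$ with
$$J:=J_T(U)<\min\{\tau/2,\,1,\,1/\gamma\}. \tag{4.4}$$
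Put $E=E_T(U)$. In Case B, continuity allows us to require $E>0$ as well. Set
$$\theta=1-TU,\qquad w=e=(1,E),\qquad d=(\theta,U),\qquad X=\{p\in\mathbb R^2:p_1\le0\}.$$
Then $e-d=T(U,-\theta)$ is orthogonal to $d$, and $\|e-d\|\le\mu\|e\|$. Orthogonality gives
$$\theta+UE=\|d\|^2,\qquad U(U-E)=\theta(1-\theta).$$
In particular, $UE\ge-1/4$. We also have
$$(J-1)(1+\gamma^2U^2)=\gamma U(E-\gamma U),\qquad(\gamma J-1)(1+\gamma^2U^2)=(\gamma\theta-1)(\gamma\theta-\gamma+1).$$
Thus (4.4) implies
$$\gamma U>E,\qquad\gamma\theta<1. \tag{4.5}$$

Let $\zeta=0$ in Case A, and $\zeta=E/U-1>-1$ in Case B. For small $\phi>0$, define
$$g=(\zeta\phi-UE,\ U),\qquad G=e-d-\zeta g.$$
Then $\langle g,w\rangle=\zeta\phi$ and $\langle G,w\rangle=\|e-d\|^2-\zeta^2\phi>0$. Set
$$H_C=\{p:\langle G,p\rangle\le0\},\quad H_Q=\{p:\langle g,p\rangle\le-\phi\},\quad\lambda=\frac{\|G\|^2}{\langle G,w\rangle},\quad\kappa=\frac{\|g\|^2}{\lambda\phi}.$$
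The point $w$ lies in neither half-space. In Case A, $\lambda=1$. In Case B, $G$ is a positive multiple of $(1,0)$, so $H_C=X$.

We check that these data produce the stated $e,d,g,\phi$. First, $\lambda F(w)=G+(1+\zeta)g$, so
$$w-\lambda F(w)=d-g=(\|d\|^2-\zeta\phi,\ 0).$$
Hence $y=0$ for small $\phi$. Next, $\lambda F(0)=g$ and $\lambda r(0)=\phi$, so $\rho=1+\phi/\|d\|^2$. As $\phi\to0$, the first coordinate of $w-\gamma\rho g$ tends to $1+\gamma UE>0$. Therefore $s=(1,\gamma\rho U)$ for small $\phi$.

By (4.5), as $\phi\to0$,
$$\langle g,s\rangle\to U(\gamma U-E)>0,\qquad\langle s,w\rangle/\|s\|^2\to J<\tau/2.$$
In Case A, $\langle G,s\rangle\to(1-\theta)(1-\gamma\theta)>0$. In Case B, $\langle G,s\rangle>0$ because $s_1=1$. Consequently, for a sufficiently small fixed $\phi$ and all small $\omega$, the point
$$z=-\Big(\frac{\tau-\omega}2-\frac{\langle s,w\rangle}{\|s\|^2}\Big)s$$
belongs to $X\cap H_C\cap H_Q$. Lemma 4.1(a) gives a cycle with $X_k\supseteq\Gamma$ in Case A, and with $X_k=C_k$ in Case B.

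For a fixed auxiliary set, the even iterates must lie in $X$, so the preceding example does not apply. We use a third coordinate and a very flat polytope instead.

**Example 4.3** (fixed $X$, $\alpha>1-\gamma/2$). Choose $p$ with $1-\gamma/4<p<\min\{1,\tau/2\}$, and put
$$b=\frac1\gamma-\frac12>0,\qquad\sigma=\Big(\frac14-\frac{1-p}\gamma\Big)^{1/2}>0.$$
For small $\delta>0$, define
$$w=(p,0,b\delta),\qquad x=(p-1,0,0),\qquad y=\Big(p-1,-\frac1{3\sigma},\frac\delta3\Big).$$
Let $R$ change the sign of the first coordinate, and let
$$X=\operatorname{conv}\{w,x,y,Rw,Rx,Ry\}.$$
This set contains $z=0=(x+Rx)/2$. Put $e=w-y$, $s=w-x$ and
$$u=(\tfrac12,-\sigma,0),\qquad\hat g=(1/\gamma,0,1/\delta),\qquad\hat n=u-\hat g=(-b,-\sigma,-1/\delta).$$

The function $\langle\hat n,\cdot-x\rangle$ vanishes at $x$ and $y$. It equals $-2b$ at $w$, and $-2b(1-p)$ at $Rw$, $Rx$ and $Ry$. Hence $\hat n\in N_X(y)$. Since third coordinates are nonnegative on $X$, we also have
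$$s-\gamma\hat g=(0,0,b\delta-\gamma/\delta)\in N_X(x)$$
for small $\delta$. Direct calculation gives
$$\langle u,e\rangle=\tfrac16,\qquad\Phi:=\langle\hat g,y\rangle=\tfrac1{12}+\sigma^2=\|u\|^2-\langle u,e\rangle. \tag{4.6}$$

For $v=w-\tau s$, we have $v-Rw=(2p-\tau,0,-\tau b\delta)$. Each of the five listed points $a\ne Rw$ satisfies
$$\langle v-Rw,a-Rw\rangle\le-(\tau-2p)(2p-1)+O(\delta^2).$$
Fix $\delta$ so small that these quantities are negative and $\langle e,w\rangle>0>\langle e,y\rangle$. Then $P_Xv=Rw$, and the first inequality in (4.1) holds.

For a large number $\rho$, put
$$G=e-\frac1\rho\Big(\hat n+\frac{\langle\hat g,w\rangle}\Phi\,\hat g\Big).$$
Since $G\to e$ as $\rho\to\infty$, and $\langle u,e\rangle>0$, we can fix $\rho$ such that
$$G_1>0,\qquad\langle G,w\rangle>0>\langle G,y\rangle,\qquad\mu_0:=\|e-u/\rho\|/\|e\|<1.$$
Define
$$H_C=\{a:\langle G,a\rangle\le0\},\quad H_Q=\{a:\langle\hat g,a\rangle\le0\},\quad\lambda=\frac{\|G\|^2}{\langle G,w\rangle},\quad\kappa=\frac{\|\hat g\|^2}{\lambda\rho\Phi}.$$
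Both half-spaces contain $0$ and exclude $w$. Their outer normals have positive first coordinates, which gives the rest of (4.1).

Now $w-\lambda F(w)=y+\hat n/\rho$, so the predictor is $y$. Further,
$$\lambda F(y)=\hat g/\rho,\qquad\lambda r(y)=\Phi/\rho,\qquad d=u/\rho.$$
By (4.6), the coefficient computed in Step 2 of Algorithm 1 is exactly $\rho$. So update II returns $P_X(w-\gamma\hat g)=x$. This is a model step for every $\mu\in[\mu_0,1)$, and Lemma 4.1(b) gives a cycle with $X_k=X$.

**Example 4.4** ($\alpha<-1$). Let $N=M=1$, $A=1$, $c\equiv-1$, $\lambda_1=\mu$ and $X_k=\mathbb R=C_k$. These sets belong to all the classes considered. As in Example 4.1, the stepsize is constant, and both updates send a point $w$ with $q(w)>0$ to $w-\gamma q(w)/q'(w)$.

Take $x^0=1$ and $x^1=1-\gamma$, and put $v=1-\gamma\tau>1$. If $(1-\gamma)v\ge1$, let $q(x)=x$. Then $x^{2j}=((1-\gamma)v)^j\ge1$. Otherwise, choose $K>v$ with $(1-\gamma)K<1$, and let
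$$q(x)=\max\Big\{x,\ K\Big(1+\gamma\,\frac{x-v}{v-1}\Big)\Big\}.$$
Only the first piece is active at $1$, and only the second at $v$. The step from $v$ returns to $1$, so $x^{2j}=1$ for all $j$. In both cases $\emptyset\ne\Gamma\subseteq(-\infty,0]$, and the iterates do not converge to a solution.

*Proof of Theorem 3.2.* Only necessity remains. Example 4.4 excludes $\alpha<-1$ in every case. Examples 4.1 and 4.2 give the upper endpoints in (i) and (iii). Example 4.3 gives the upper endpoint in (ii). □

## 5. Conclusion

The second update of [11] converges for a range of positive inertial parameters, and the size of this range depends on the auxiliary sets. We determined it, endpoints included, for the whole space, for $X_k=C_k$, and for arbitrary sets containing the solutions. For fixed sets, we found the exact range valid for all $\mu$ simultaneously.

Two questions remain. For fixed sets and a prescribed $\mu$, our results only place the largest safe parameter between $\alpha_*$ and $\alpha_0$. Also, our ranges are uniform in $\lambda_1$, as are those of [11], and each counterexample chooses its own $\lambda_1$. Restricting the initial stepsize may permit larger inertia.
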